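# An Exact Tractability Threshold for Two-Stage Robust Quadratic Optimization with Equalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust quadratic constraints whose state variables solve a square system of quadratic equalities, with a right-hand side ranging over a full-dimensional ellipsoid. For linear equalities, the S-lemma eliminates the uncertainty without loss. We ask how much non-linearity an exact and efficient elimination can tolerate. The answer is an explicit curve in the plane of two dimensionless parameters, one for the equalities and one for the inequality. Below the curve, each constraint has a unique worst-case scenario, which is characterized by first-order conditions and computable to accuracy $\delta$ in time polynomial in the input size and $\log(1/\delta)$. Above the curve, computing the worst case is strongly NP-hard. For linear inequalities the transition occurs at $11/2-2\sqrt7\approx0.2085$, on a scale where Kantorovich's condition guarantees a decision rule up to $1/4$. We show that this number is also the sharp radius of convexity for the local inverse of a quadratic map. We illustrate the result on AC power flow.

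## 1 Introduction

In many engineering systems, an operator fixes some controls, an uncertain demand is revealed, and physical laws then determine the state. When these laws are quadratic, as in AC power networks, the state depends on the uncertainty through an *implicit decision rule* with no closed form. A control is robust if every state produced by this rule satisfies the operating limits.

Kuryatnikova, Ghaddar and Molzahn [1] treat such problems under ellipsoidal uncertainty. They replace the implicit rule by its first-order Taylor approximation, keep the quadratic inequalities, and apply the S-lemma [2]. The last step is exact, but the first is not. For a prescribed error, their guarantee requires the ellipsoid to be small enough, or to be split into small enough pieces.

This raises a question: *for how large an ellipsoid can one keep the true implicit rule and still eliminate the uncertainty exactly and efficiently?* The admissible size should depend neither on the accuracy nor on the dimension. We determine it for full-dimensional ellipsoids.

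### 1.1 Contribution

After an affine change of variables, a robust constraint reads
$$c^\top z+z^\top Az\le\beta\quad\text{whenever}\quad z+Q(z)=\xi,\quad \|\xi\|\le1,\quad\|z\|\le2,$$
where $Q$ is a homogeneous quadratic map. Suppose that $\|Q\|\le\gamma$ and $\|A\|\le\kappa\|c\|$, with $0<\gamma<1/4$. Define $t>0$ by $t+t^2=\gamma$, and set
$$\kappa^*(\gamma)=\frac{(1+t)(1-6t+2t^2)}{2(2-3t+4t^2)},\qquad \gamma^*=\frac{11}2-2\sqrt7. \tag{1}$$
We have $\kappa^*(\gamma)<1/4$, with limit $1/4$ as $\gamma\to0$. Moreover, $\kappa^*(\gamma)>0$ exactly when $\gamma<\gamma^*$, that is, when $t<(3-\sqrt7)/2$.

**Sharp convexity of the set of states.** The states produced by the implicit rule form a convex set whenever $\gamma\le\gamma^*$. We also bound the curvature of this set. Both results are sharp in every dimension $n\ge2$ (Theorem 1).

**Exact elimination below the curve.** If $\kappa<\kappa^*(\gamma)$, the worst-case problem has exactly one KKT point. The two-stage problem then has an exact reformulation with one scenario per inequality (Theorem 2 and Corollary 1). The scenario can be computed in polynomial time by an iteration with linear rate $\kappa/\kappa^*(\gamma)$ (Theorem 3).

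**Hardness above the curve.** If $\kappa>\kappa^*(\gamma)$, computing the worst case is strongly NP-hard (Theorem 4). The S-lemma handles every $\kappa$ when $Q=0$, but for $\kappa\ge1/4$ its tractability does not extend to any $\gamma>0$.

### 1.2 Existing approaches

Diehl, Bock and Kostina [3] approximate robust problems with implicit states by linearization, and [1] retains the non-linearity of the inequalities. Fixed-point arguments give sufficient conditions for solvability [4, 5] and for robust feasibility [6]. These methods do not compute the exact worst case.

The closest exact results come from Polyak's convexity principle, which says that a regular map with Lipschitz derivative sends small balls to convex sets, and from the associated theory of local programming [7]. Xia [8] and Dymarsky [9] sharpen the principle for *images* of balls under quadratic maps, where linear optimization is a trust-region problem. Our sets are *preimages*, described by a quartic inequality, so those results do not apply. Reissig [10] gives a necessary and sufficient second-order test for convexity, which we use. Weber and Reissig [11] and Ivanov [12] treat strong convexity under maps with Lipschitz derivative.

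In our setting, Polyak's condition gives the range $4(\gamma+\kappa)<(1-4\gamma)^{3/2}$, which ends at $\gamma\approx0.1075$ (Remark 2). The table compares the two bounds on $\kappa$.

| $\gamma$ | 0.01 | 0.05 | 0.10 | 0.15 | 0.20 |
|---|---|---|---|---|---|
| From Polyak's condition | 0.225 | 0.129 | 0.016 | none | none |
| Exact threshold $\kappa^*(\gamma)$ | 0.241 | 0.202 | 0.145 | 0.081 | 0.012 |

No argument that uses only the Lipschitz constant of the Jacobian can prove convexity beyond $\gamma=1/6$ (Remark 1). Reaching $\gamma^*$ requires the quadratic structure.

Two tools are borrowed. Conditional gradient steps are known to converge linearly on strongly convex sets when the gradient is large enough, even for non-convex objectives [13]. Our reduction uses Nesterov's cubic form [14], which is based on the Motzkin–Straus theorem [15]. To our knowledge, the sharp curvature inequality, the constant $\gamma^*$ and the matching hardness result are new.

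Section 2 formulates the problem. Section 3 studies the equalities and Section 4 the inequalities. Section 5 discusses power networks, and Section 6 concludes.

## 2 Problem formulation and normalization

Vector norms are Euclidean and matrix norms are spectral. For a homogeneous quadratic map $Q:\mathbb R^n\to\mathbb R^n$, let $Q(z,h)$ be the associated symmetric bilinear map, and put $\|Q\|=\max_{\|z\|=1}\|Q(z)\|$. For a unit vector $u$, the symmetric matrix of $\langle u,Q(\cdot,\cdot)\rangle$ has norm at most $\|Q\|$. Hence $\|Q(z,h)\|\le\|Q\|\|z\|\|h\|$.

Let $y$ be the control, $x\in\mathbb R^n$ the state and $\zeta\in\Omega$ the uncertainty, with $n\ge2$.

**Assumption 1.**

(a) The equalities are $L(y,x)=\zeta$, where $L$ is quadratic with values in $\mathbb R^n$, and $\Omega=\{P\xi:\|\xi\|\le1\}$ with $P$ invertible. *Thus every equality is subject to uncertainty. This is more restrictive than the setting of [1].*

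(b) The inequalities are $G_j(y,x)\ge0$ for $j=1,\dots,m$, with $G_j$ quadratic. *Linear terms in $\zeta$ are covered, since $\zeta$ can be replaced by $L(y,x)$.*

A *nominal point* is a pair $(y,\hat x)$ such that $L(y,\hat x)=0$ and the Jacobian $J=L_x(y,\hat x)$ is invertible. Let $\mathcal S$ be a set of admissible nominal points.

**Problem 1 (Two-stage problem).** Minimize $f(y)$ over $(y,\hat x)\in\mathcal S$, subject to the following requirement: for every $\zeta\in\Omega$ there is an $x$ with
$$L(y,x)=\zeta,\qquad \|P^{-1}J(x-\hat x)\|\le2,\qquad G_j(y,x)\ge0\quad(j=1,\dots,m).$$

In the regime we study, the norm bound only selects the solution branch through $\hat x$ (Lemma 1).

Fix a nominal point and substitute $x=\hat x+Mz$ and $\zeta=P\xi$, where $M=J^{-1}P$. The equalities become
$$F(z):=z+Q(z)=\xi,$$
and each inequality becomes $g(z):=c^\top z+z^\top Az\le\beta$. The Taylor rule of [1] is $z=\xi$. The true set of states is
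$$K=\{z:\ \|z\|\le2,\ \|F(z)\|\le1\}.$$

**Problem 2 (Worst case of one constraint).** Compute $\max_{z\in K}g(z)$.

An instance has *type* $(\gamma,\kappa)$ if $\|Q\|\le\gamma$, $c\ne0$ and $\|A\|\le\kappa\|c\|$. Throughout, $0<\gamma<1/4$ and $\kappa\ge0$. In complexity statements, the type is fixed and promised, and the data $Q,c,A$ are rational.

The following lemma is the standard Kantorovich argument.

**Lemma 1.** *Let $\|Q\|\le\gamma$ and $R_\gamma=2/(1+\sqrt{1-4\gamma})<2$. For $\|\xi\|\le1$, the equation $F(z)=\xi$ has exactly one solution $p(\xi)$ with $\|z\|\le2$, and $\|p(\xi)\|\le R_\gamma$. The map $p$ is a diffeomorphism of the unit ball onto $K$, and $K$ contains the ball of radius $1/2$ about the origin.*

*Proof.* On the ball of radius $2$, the map $Q$ has Lipschitz constant at most $4\gamma<1$. So $F$ is injective there, with invertible derivative. Since $1+\gamma R_\gamma^2=R_\gamma$, the contraction $z\mapsto\xi-Q(z)$ maps the ball of radius $R_\gamma$ into itself and has a fixed point in it. Finally, $\|z\|\le1/2$ implies $\|F(z)\|<1$. ∎

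In particular, the implicit decision rules condition of [1] holds on all of $\Omega$ in every instance we consider, including the hard ones.

## 3 Convexity of the set defined by the equality constraints

Let $\|Q\|\le\gamma\le\gamma^*$. In Lemmas 2–4 we use *scaled coordinates*, replacing $z$ by $\gamma z$ and $Q$ by $Q/\gamma$. Then $\|Q\|\le1$, and the uncertainty ball has radius
$$r=\gamma=t+t^2\le0.21,\qquad\text{where } 0<t\le0.178.$$
By Lemma 1, all states have norm at most $(1-\sqrt{1-4r})/2\le0.3$. Put
$$b=1-2t,\qquad e=b^2-2r=1-6t+2t^2\ge0.$$

Fix a boundary point $z$, so that $F(z)=ru$ with $\|u\|=1$. Write
$$z=(t+d)u+z_\perp,\quad z_\perp\perp u,\qquad s=\|z\|,\qquad \omega=\|z_\perp\|,$$
$$\Delta=s^2-t^2=2td+d^2+\omega^2.$$
The extremal case will be $z=tu$. We first show that $d$ controls the deviation from it.

**Lemma 2.** *We have $d\ge0$ and*
$$0\le\Delta\le2.28\,rd\le0.48\,d,\qquad \omega^2\le2.96\,t^2d-0.76\,d^2.$$

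*Proof.* From $t+t^2=\|F(z)\|\le s+s^2$ we get $\Delta\ge0$. Next, $Q(z)=ru-z=(t^2-d)u-z_\perp$ has norm at most $s^2=t^2+\Delta$. Squaring gives
$$d^2+\omega^2\le2t^2(d+\Delta)+\Delta^2. \tag{2}$$
Substituting $d^2+\omega^2=\Delta-2td$ yields $\Delta(1-s^2-t^2)\le2rd$. Since $1-s^2-t^2\ge0.878$, we obtain $d\ge0$ and the bounds on $\Delta$. Inserting $\Delta\le0.48d$ in (2) gives the bound on $\omega^2$. ∎

The next lemma is the main estimate. Its proof applies the bound $\|Q\|\le1$ at two suitably distant points of a tangent line. Because $Q$ is quadratic, its values there are determined by the second-order data at $z$.

**Lemma 3.** *Let $\|h\|=1$ and suppose that $v=F'(z)h$ is orthogonal to $u$. Then*
$$E:=\|v\|^2+2r\langle u,Q(h)\rangle\ \ge\ e.$$

*Proof.* Put
$$\eta=\langle u,h\rangle,\qquad X=1+\langle u,Q(h)\rangle,\qquad Y=b-\langle h,v\rangle-\frac{rX}{b}.$$
Since $v=h+2Q(z,h)$ is orthogonal to $u$, we have $|\eta|\le2s$. Also,
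$$2b\langle h,v\rangle=2b\langle h-\eta u,v\rangle\le b^2(1-\eta^2)+\|v\|^2.$$
Together with $e-E=b^2-\|v\|^2-2rX$, this gives
$$Y\ge\frac{e-E}{2b}+\frac b2\eta^2. \tag{3}$$

Define $\ell>0$, $\alpha$ and $\Lambda$ by
$$\ell^2=\frac{3t^2}b,\qquad \alpha=\ell^2-t^2=\frac{2t^2(1+t)}b,\qquad \Lambda=\ell^2+t^2=\frac{2t^2(2-t)}b,$$
and let $m_\pm=-(\alpha u\pm2t\ell h)$. Since $\alpha^2+4t^2\ell^2=\Lambda^2$, we have $\|m_\pm\|^2=\Lambda^2\pm4\alpha t\ell\eta$. Hence $\|m_\pm\|\le\Lambda\pm2\alpha t\ell\eta/\Lambda$. The bound $\|Q\|\le1$ now gives
$$\langle m_\pm,Q(z\pm\ell h)\rangle\le\Big(\Lambda\pm\frac{2\alpha t\ell\eta}{\Lambda}\Big)\big(\Lambda+\Delta\pm2\ell\langle z,h\rangle\big). \tag{4}$$

We average these two inequalities. Using $Q(z\pm\ell h)=Q(z)\pm\ell(v-h)+\ell^2Q(h)$ and $\alpha=2tr/b$, the average of the left-hand sides is
$$\alpha(\alpha+d-\ell^2X)+2t\ell^2(1-\langle h,v\rangle)=\Lambda^2+\alpha d+2t\ell^2Y.$$
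The average of the right-hand sides is $\Lambda^2+\Lambda\Delta+4\alpha t\ell^2\eta\langle z,h\rangle/\Lambda$. Cancelling $\Lambda^2$ and dividing by $2t^2/b$, we find
$$(1+t)d+3tY\le(2-t)\Delta+3t\,\frac{2(1+t)}{2-t}\,\eta\langle z,h\rangle. \tag{5}$$

We have $2(1+t)/(2-t)\le1.3$ and $\eta\langle z,h\rangle\le(t+d)\eta^2+\omega|\eta|$. Combining (3) and (5), and expanding $\Delta$, gives
$$\frac{3t}{2b}(e-E)\le-(1-t)(1-2t)d+2(d^2+\omega^2)+3t\Big[\Big(1.3t-\frac b2\Big)\eta^2+1.3\,\omega|\eta|+1.3\,d\eta^2\Big].$$
For $t\le0.178$ we have $(1-t)(1-2t)\ge0.529$ and $1.3t-b/2\le-0.09$. Moreover, $-0.09\eta^2+1.3\omega|\eta|\le4.7\omega^2$. Therefore
$$\frac{3t}{2b}(e-E)\le-0.529\,d+2d^2+4.51\,\omega^2+0.7\,d\eta^2.$$
By Lemma 2, $\omega^2\le0.094d-0.76d^2$ and $\eta^2\le4t^2+4\Delta\le0.127+1.92d$. So the right-hand side is at most
$$(-0.529+0.424+0.089)\,d+(2-3.42+1.35)\,d^2\le0.\qquad∎$$

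We also need to bound the length of the outer normal $N=F'(z)^\top u$.

**Lemma 4.** $\;r\|N\|+es\le r(1+2t)+et$.

*Proof.* Let $U$ be the symmetric matrix of $\langle u,Q(\cdot,\cdot)\rangle$. Then $\|U\|\le1$ and $N=u+2Uz$. Write $Uz=(t-D)u+w_\perp$ with $w_\perp\perp u$. From $\|Uz\|\le s$ we get
$$\|w_\perp\|^2\le\Delta+2tD,\qquad \|N\|^2\le(1+2t)^2-4(D-\Delta). \tag{6}$$
The identity $\langle z,Uz\rangle=t^2-d$, together with (6) and Lemma 2, gives
$$(t+d)D=(1+t)d+\langle z_\perp,w_\perp\rangle\ge(1+t)d-\frac{\omega^2}{2t}-\frac t2\|w_\perp\|^2\ge(1-0.72t)d-t^2D.$$
Since $t+d\le s$, it follows that $D\ge0.87d/(s+t^2)$. Since $s+t^2\le0.34$ and $\Delta\le0.48d$, we get $D-\Delta\ge0.7d/(s+t^2)$.

Next, $s\le r+s^2$ implies $s\le r/0.7\le1.7t$. Applying $s\le r+s^2$ again gives $s+t^2\le t(1+5t)$. By (6),
$$r(1+2t-\|N\|)\ge\frac{2r(D-\Delta)}{1+2t}\ge\frac{1.4}{1+5t}\cdot\frac{rd}{t(1+2t)}.$$
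On the other hand, $(1+2t)e=1-4t-10t^2+4t^3\le1-4t$ and $s-t\le\Delta/(2t)\le1.14\,rd/t$. Thus
$$e(s-t)\le1.14(1-4t)\cdot\frac{rd}{t(1+2t)}.$$
The claim follows because $(1-4t)(1+5t)\le81/80<1.4/1.14$. ∎

We return to the unscaled set $K$. The extremal map is
$$Q^\circ(a,w)=(a^2-\|w\|^2,\,-2aw),\qquad(a,w)\in\mathbb R\times\mathbb R^{n-1}.$$
It satisfies $\|Q^\circ(z)\|=\|z\|^2$. For $n=2$ it is the complex map $z\mapsto\bar z^2$.

**Theorem 1 (Sharp convexity and curvature).** *Let $\|Q\|\le\gamma$.*

*(a) If $\gamma\le\gamma^*$, then $K$ is convex.*

*(b) If $\gamma<\gamma^*$, then all principal curvatures of $\partial K$ are positive. The largest principal radius of curvature $\rho(z)$ satisfies*
$$\rho(z)+\|z\|\le\frac1{2\kappa^*(\gamma)}\qquad\text{for all }z\in\partial K. \tag{7}$$

*(c) Let $Q=\gamma Q^\circ$. If $\gamma<\gamma^*$, equality holds in (7) at some point. If $\gamma^*<\gamma<1/4$, then $K$ is not convex.*

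*Proof.* In scaled coordinates, the boundary is a regular level set of $\psi=\frac12\|F\|^2$, with $\nabla\psi(z)=rN$. Its unit tangent vectors are the vectors $h$ of Lemma 3, and $\psi''(z)[h,h]=E$. The normal curvature in direction $h$ is therefore $E/(r\|N\|)\ge e/(r\|N\|)\ge0$.

A closed connected sublevel set of a $C^2$ function with non-vanishing gradient on the boundary is convex if and only if the Hessian is positive semidefinite on all tangent spaces of the boundary [10, Theorem 3.1]. This proves (a).

If $\gamma<\gamma^*$, then $e>0$, and Lemma 4 gives
$$\rho+s\le\frac{r\|N\|}e+s\le\frac{r(1+2t)}e+t=\frac{t(2-3t+4t^2)}e.$$
Dividing by the scale factor $\gamma=t(1+t)$ gives (7).

For (c), take $z=(t,0)$ in scaled coordinates. Then $u=(1,0)$ and $N=(1+2t)u$. Every unit $h\perp u$ has $v=(1-2t)h$ and $Q^\circ(h)=-u$, so $E=1-6t+2t^2$. For $\gamma<\gamma^*$, the inequalities above become equalities. For $\gamma^*<\gamma<1/4$, the curvature is negative. ∎

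**Remark 1 (The quadratic structure is needed).** Consider all $C^2$ maps with $F(0)=0$, $F'(0)=I$ and $\|F''\|\le2$. The immediate estimate $\psi''[h,h]\ge(1-2s)^2-2r\ge1-6r$ gives convexity for $r\le1/6$. For this larger class, $1/6$ cannot be improved.

To see this, take $r\in(1/6,1/4)$ and $s<1/2$ with $s-s^2=r$. On $\mathbb C$, let
$$F(z)=z-z^2+2\chi(|z-s|)(z-s)^2.$$
Here $\chi$ is a smooth logarithmic cutoff with values in $[0,1]$. It equals $1$ near $0$, vanishes beyond $s/2$, and satisfies $|\tau\chi'(\tau)|+|\tau^2\chi''(\tau)|\le\varepsilon$. Then $F''=(2\chi-1)(z^2)''+O(\varepsilon)$ has norm at most $2+O(\varepsilon)$. At $z=s$, the tangent vector $h=i$ gives $\psi''[h,h]=1-6r<0$. Rescaling by $1+O(\varepsilon)$ produces non-convex examples at radii arbitrarily close to $1/6$.

## 4 Quadratic inequality constraints under the implicit rule

### 4.1 Exact elimination of the uncertainty

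Let $\kappa<\kappa^*(\gamma)$, which forces $\gamma<\gamma^*$. By Theorem 1, $K$ is a smooth convex body with positive curvature. Its outer unit normal is therefore a diffeomorphism from $\partial K$ to the unit sphere. The inverse map is
$$\sigma(\nu)=\arg\max_{z\in K}\langle\nu,z\rangle,\qquad\text{and}\qquad \|\sigma'(\nu)\|=\rho(\sigma(\nu));$$
see [16, Section 2.5].

**Theorem 2 (A single worst-case scenario).** *Consider an instance of type $(\gamma,\kappa)$ with $\kappa<\kappa^*(\gamma)$, and put $q=\kappa/\kappa^*(\gamma)$.*

*(a) The map $T(\nu)=\nabla g(\sigma(\nu))/\|\nabla g(\sigma(\nu))\|$ is well defined and $q$-Lipschitz for the geodesic distance on the unit sphere.*

*(b) There is exactly one point $z^*$ such that, for some $\lambda\ge0$,*
$$\|z^*\|\le2,\qquad\|F(z^*)\|=1,\qquad\nabla g(z^*)=\lambda F'(z^*)^\top F(z^*). \tag{8}$$
*It is the unique maximizer of $g$ on $K$.*

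*Proof.* Scale $g$ so that $\|c\|=1$. Since $\kappa<1/4$ and $R_\gamma<3/2$,
$$\|\nabla g(z)\|\ge1-2\kappa\|z\|\ge\tfrac14\qquad\text{on }K. \tag{9}$$
So $T$ is well defined. With $z=\sigma(\nu)$, inequality (7) gives
$$\|T'(\nu)\|\le\frac{2\kappa\rho(z)}{1-2\kappa\|z\|}\le\frac{q-2\kappa\|z\|}{1-2\kappa\|z\|}\le q.$$
Integrating along geodesics proves (a). As $q<1$, the map $T$ has a unique fixed point $\nu^*$.

By (9), any multiplier in (8) is positive. Thus (8) says that $z^*\in\partial K$ and that the outer unit normal at $z^*$ is fixed by $T$. Its only solution is $\sigma(\nu^*)$. Again by (9), every maximizer of $g$ lies on $\partial K$, where it must satisfy the KKT conditions (8). ∎

Like the S-lemma, Theorem 2 replaces a universal quantifier by an existential one.

**Corollary 1 (Exact reformulation).** *Suppose that at every point of $\mathcal S$, each inequality has some type $(\gamma,\kappa)$ with $\kappa<\kappa^*(\gamma)$. Then Problem 1 is equivalent to minimizing $f(y)$ over $(y,\hat x)\in\mathcal S$ and $(x^j,\xi^j,\lambda_j)_{j=1}^m$, subject to the following constraints for each $j$:*
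$$\begin{aligned}
&L(y,x^j)=P\xi^j,\qquad\|\xi^j\|=1,\qquad\|P^{-1}L_x(y,\hat x)(x^j-\hat x)\|\le2,\\
&\nabla_xG_j(y,x^j)+\lambda_jL_x(y,x^j)^\top P^{-\top}\xi^j=0,\qquad\lambda_j\ge0,\qquad G_j(y,x^j)\ge0.
\end{aligned}$$

*Proof.* By Lemma 1, a nominal point is feasible for Problem 1 exactly when every inequality holds on $K$. For the $j$-th inequality, take $F(z)=P^{-1}L(y,\hat x+Mz)$, $g(z)=G_j(y,\hat x)-G_j(y,\hat x+Mz)$ and $\beta=G_j(y,\hat x)$. The displayed constraints are then (8) together with $g(z^*)\le\beta$. ∎

The reformulation has polynomial size and needs no partition of $\Omega$. Like the nominal problem, it is in general non-convex.

### 4.2 A polynomial-time algorithm below the threshold

The fixed-point iteration for $T$ is the conditional gradient method with full steps; compare [13].

**Algorithm 1.** Given a tolerance $\varepsilon$, set $\nu_0=c/\|c\|$. For $i=0,1,2,\dots$:

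1. Solve the convex problem $\max_{z\in K}\langle\nu_i,z\rangle$ to obtain a rational $z_i\in K$ with $\|z_i-\sigma(\nu_i)\|\le\varepsilon$.
2. Let $\nu_{i+1}$ be the unit vector in the direction of $c+2Az_i$.

Only directions matter, so each $\nu_i$ can be stored as an unnormalized rational vector.

**Theorem 3.** *Fix $(\gamma,\kappa)$ with $\kappa<\kappa^*(\gamma)$. Given an instance of this type and $\delta\in(0,1)$, one can compute a rational $z\in K$ with $g(z)\ge\max_Kg-\delta$ in time polynomial in the input length and $\log(1/\delta)$.*

*Proof.* We first implement step 1. Membership in $K$ can be tested exactly, and $K$ lies between the balls of radii $1/2$ and $2$ about the origin. For a convex body with a membership test and known inner and outer balls, weak linear optimization to accuracy $\varepsilon'$ takes time polynomial in the input length and $\log(1/\varepsilon')$ [17, Section 4.3]. Round the output and shrink it towards the origin by a factor $1-O(\varepsilon')$. This gives a point $z\in K$, with $O(\log(n/\varepsilon'))$ bits per coordinate, such that $\langle\nu,\sigma(\nu)-z\rangle=O(\varepsilon')$.

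All radii of curvature of $K$ are at most $R=1/(2\kappa^*(\gamma))$. By Blaschke's rolling theorem [16, Section 3.2], $K$ lies in the ball of radius $R$ centered at $\sigma(\nu)-R\nu$. Thus
$$\|z-\sigma(\nu)\|^2\le2R\,\langle\nu,\sigma(\nu)-z\rangle,$$
and $\varepsilon'$ of order $\varepsilon^2/R$ suffices for step 1.

By (9), the normalized gradient of $g$ has derivative of norm at most $2$ on the convex set $K$. Hence $\nu_{i+1}$ is within geodesic distance $2\varepsilon$ of $T(\nu_i)$. Since $\sigma$ is $R$-Lipschitz, Theorem 2 gives
$$\|z_i-z^*\|\le\varepsilon+R\Big(\pi q^i+\frac{2\varepsilon}{1-q}\Big).$$
Finally, $g$ is $2\|c\|$-Lipschitz on $K$. So it suffices to take $i$ and $\log(1/\varepsilon)$ of order $\log(2+\|c\|/\delta)$. ∎

**Remark 2 (Comparison with local programming).** Let $\|c\|=1$ and $\varphi=g\circ p$. Then $\varphi''[v,v]=2h^\top Ah-2\langle\mu,Q(h)\rangle$, where $h=F'(z)^{-1}v$ and $\mu=F'(z)^{-\top}\nabla g(z)$. The bound $\|F'(z)^{-1}\|\le(1-2\gamma R_\gamma)^{-1}=(1-4\gamma)^{-1/2}$ yields $\|\varphi''\|\le2(\gamma+\kappa)(1-4\gamma)^{-3/2}$. Polyak's condition $\|\nabla\varphi(0)\|>2\sup\|\varphi''\|$ then gives the range quoted in Section 1.2.

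### 4.3 Hardness above the threshold

Above the threshold, the extremal instance has a whole sphere of worst-case scenarios. A small perturbation places a hard problem on this sphere.

**Theorem 4.** *Fix $0<\gamma<1/4$ and $\kappa\ge0$ with $\kappa>\kappa^*(\gamma)$. There is a constant $c_0>0$ such that, given an instance of type $(\gamma,\kappa)$ and a rational $\beta$, it is NP-hard to distinguish*
$$\max_Kg\ge\beta+c_0/n^2\qquad\text{from}\qquad\max_Kg\le\beta.$$
*This holds even when all coefficients of $Q$, $c$ and $A$ belong to a fixed finite set. In particular, for $\gamma>\gamma^*$, checking a single linear robust constraint is coNP-hard.*

*Proof.* **Constants.** Choose a rational $t>0$ such that $r=t+t^2<\gamma$ and $\kappa^*(r)<\kappa$. Then choose rationals $\kappa_0$ and $\varepsilon$ with
$$0\le\kappa_0\le\kappa,\qquad\kappa^*(r)<\kappa_0<\tfrac14,\qquad0<\varepsilon\le1-4r,\qquad r(1+\varepsilon)\le\gamma.$$
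Put $k=\kappa_0/r$ and $e=1-6t+2t^2$, which may now be negative.

**A cubic form.** Let $H$ be a graph with at least one edge. Let $w=(w_V,w_E)$ have one coordinate per vertex and one per edge. Following [14], set
$$C(w)=\sum_{ij\in E(H)}w_iw_jw_{ij}.$$
If $H$ has clique number $l$, the Motzkin–Straus theorem [15] says that the maximum of $\sum_{ij\in E(H)}w_i^2w_j^2$ over $\|w_V\|=1$ is $(1-1/l)/2$. The maximum of $\|w_V\|^2\|w_E\|$ over $\|w\|=1$ is $2/\sqrt{27}$. By the Cauchy–Schwarz inequality and its equality case,
$$\max_{\|w\|=1}C(w)=\mu_l:=\sqrt{\tfrac2{27}\big(1-\tfrac1l\big)}.$$
Also, $\|\nabla C(w)\|^2\le\frac12\|w_V\|^4+2\|w_V\|^2\|w_E\|^2\le\|w\|^4$.

**The instance.** We describe it in coordinates scaled by $r$:
$$F(a,w)=\Big(a+a^2-\|w\|^2,\ (1-2a)w-\tfrac\varepsilon3\nabla C(w)\Big),\qquad g(a,w)=a-ka^2+k\|w\|^2.$$
The states are the points with $\|(a,w)\|\le2r$ and $\|F(a,w)\|\le r$. The quadratic part of $F$ has norm at most $1+\varepsilon$. So the maps $z\mapsto F(rz)/r$ and $z\mapsto g(rz)/r$ define an instance of type $(\gamma,\kappa)$, with coefficients in a fixed finite set.

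**Reduction to the plane.** For $\theta\in[0,\varepsilon]$, define
$$\Psi_\theta(a,\tau)=(a+a^2-\tau^2)^2+\tau^2(1-2a-\theta\tau)^2,$$
$$K_\theta=\{(a,\tau):\ \tau\ge0,\ a^2+\tau^2\le4r^2,\ \Psi_\theta(a,\tau)\le r^2\}.$$
Let $\Phi(\theta)$ be the maximum of $\bar g(a,\tau)=a-ka^2+k\tau^2$ on $K_\theta$. On the half-disc of radius $2r$ we have
$$1-2a-\theta\tau\ge\tfrac12(1-4r)>0,\qquad\partial_a\bar g\ge1-4\kappa_0>0. \tag{10}$$
In particular, $K_\theta$ grows with $\theta$. Lemma 1, applied to the planar map with quadratic part $Q^\circ(a,\tau)-(0,\theta\tau^2)$, shows that $K_\theta$ lies in the disc of radius $rR_\gamma<2r$.

Take $\theta=\varepsilon\mu_l$ and $\tau=\|w\|$. Since $\langle w,\nabla C(w)\rangle=3C(w)$, the second block of $F$ has norm at least $\tau(1-2a-\theta\tau)\ge0$. Equality holds at $w=\tau w^*$, where $w^*$ maximizes $C$ on the unit sphere, because $\nabla C(w^*)=3\mu_lw^*$. Therefore the worst-case value of the scaled instance is exactly $\Phi(\varepsilon\mu_l)$.

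**The maximizers avoid the axis.** On $K_\theta\cap\{\tau=0\}$ we have $a\le t$, so $\bar g\le\bar g(t,0)$ by (10). Near $(t,0)$, the curve $\Psi_0=r^2$ is
$$a=t-\frac{e}{2r(1+2t)}\tau^2+O(\tau^4).$$
Along this curve,
$$\bar g=\bar g(t,0)+\frac{2kt(2-3t+4t^2)-e}{2r(1+2t)}\,\tau^2+O(\tau^4).$$
The coefficient of $\tau^2$ is positive precisely because $kr=\kappa_0>\kappa^*(r)$. Hence $\Phi(\theta)\ge\Phi(0)>\bar g(t,0)$. The compact set of triples $(\theta,a,\tau)$ with $(a,\tau)\in K_\theta$ and $\bar g(a,\tau)\ge\Phi(0)$ thus avoids $\tau=0$. So there is a constant $\tau_0>0$ such that every maximizer, for every $\theta$, has $\tau\ge\tau_0$.

**The gap.** Let $0\le\theta<\theta'\le\varepsilon$, and let $(a,\tau)$ be a maximizer for $\theta$. By (10),
$$\Psi_{\theta'}(a,\tau)\le r^2-\tau_0^3(1-4r)(\theta'-\theta).$$
The functions $\Psi_{\theta'}$ are uniformly Lipschitz on the half-disc, and $\|(a,\tau)\|\le rR_\gamma<2r$. Hence $(a+c_1(\theta'-\theta),\tau)\in K_{\theta'}$ for a constant $c_1>0$. By (10) again,
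$$\Phi(\theta')-\Phi(\theta)\ge c_1(1-4\kappa_0)(\theta'-\theta).$$
Since $\mu_j-\mu_{j-1}\ge1/(8j^2)$, there is a constant $c_2>0$ with
$$\Phi(\varepsilon\mu_j)-\Phi(\varepsilon\mu_{j-1})\ge c_2/n^2\qquad\text{for }3\le j\le n.$$
All these constants depend only on $(\gamma,\kappa)$.

For rational $\beta$, the statement $\Phi(\varepsilon\mu_{j-1})\ge\beta$ is an existential sentence in the three real variables $(\theta,a,\tau)$, with polynomials of bounded degree. It is therefore decidable in polynomial time [18]. By bisection, we find a rational $\beta$ with $0\le\beta-\Phi(\varepsilon\mu_{j-1})\le c_2/(2n^2)$. The worst-case value is at least $\beta+c_2/(2n^2)$ if $H$ has a clique of size $j$, and at most $\beta$ otherwise. Undoing the scaling completes the reduction from the clique problem. ∎

## 5 AC power flow with uncertain injections

Consider a network with one reference bus and otherwise PQ buses, with invertible reduced admittance matrix $Y$. Suppose that the complex injections deviate from their nominal values by $\zeta_k=w_k\xi_k$, where $w_k>0$ and $\sum_k|\xi_k|^2\le1$. Assumption 1 holds after separating real and imaginary parts.

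Let $W=\operatorname{diag}(w)$. The real-linear map $M$ of Section 2 gives the first-order voltage response, and
$$Q(z)=(Mz)\circ\overline{W^{-1}YMz},$$
where $\circ$ is the entrywise product. Let $\delta_k=\max_{\|z\|\le1}|(Mz)_k|$ be the largest first-order deviation of the voltage phasor at bus $k$, and let $\bar\delta=\max_k\delta_k$. Then
$$\|Q\|\le\bar\delta\,\|W^{-1}YM\|.$$
A valid type $(\gamma,\kappa)$ can therefore be certified by singular value computations at the nominal point.

For example, suppose that the nominal net injections vanish and all nominal voltages equal $1$ per unit. With $Z=Y^{-1}$, we have $Mz=ZW\bar z$. Hence
$$\delta_k^2=\sum_l|Z_{kl}|^2w_l^2,\qquad\|Q\|\le\bar\delta.$$
The condition $\bar\delta<1/4$ is a solvability condition of the kind proved by Bolognani and Zampieri [4]. Our results add two conclusions, for networks of any size and topology.

- If $\bar\delta\le11/2-2\sqrt7$, the voltage profiles on the nominal branch form a convex set.
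- If $\bar\delta\le0.15$, the extreme voltage magnitudes over $\Omega$ can be computed to any accuracy in polynomial time, and each is attained at a unique scenario.

For the second claim, note that $|V_k|^2=1+2\operatorname{Re}(Mz)_k+|(Mz)_k|^2$ has $\|c\|=2\delta_k$ and $\|A\|=\delta_k^2$. Both voltage limits therefore have type $(0.15,\,0.075)$, and $\kappa^*(0.15)>0.081$. In this example, the exact regime covers first-order voltage deviations of 15%, which exceeds the usual operating bands of 5–10%.

## 6 Conclusions and directions for future research

For quadratic equalities under full-dimensional ellipsoidal uncertainty, the curve $\kappa=\kappa^*(\gamma)$ separates polynomial-time from NP-hard worst-case analysis. Below the curve, the implicit rule needs no approximation and one scenario per inequality suffices. The single map $Q^\circ$ is extremal for convexity and curvature, and its small perturbations give the hard instances.

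The result has three limitations, each of which suggests a question. First, we do not settle the complexity on the curve itself, where our contraction bound equals one. Second, the threshold concerns the class of all quadratic systems. Power flow equations have additional structure and may remain tractable in a larger region. Third, Assumption 1(a) excludes lower-dimensional ellipsoids, such as those produced by the PV buses and fixed power factors in the experiments of [1]. There the states form a curved submanifold and convexity is lost. The estimate in Remark 2 still applies to the restriction of $\varphi$, but we do not know the sharp threshold in that case.
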